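\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tD}{\widetilde\Delta}
\newcommand{\bY}{\mathbf Y}
\newcommand{\nq}[1]{\|#1\|_{\star,q}}

\title{Two-Sided Decoupling Inequalities for Sample Cross-Covariances\\
under Polynomial Dependence}
\author{Claude}
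\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how dependence affects the error of a sample cross-covariance
when $X$ is Gaussian and $Y$ is a polynomial in $X$ whose coefficients may be
random but are independent of $X$. In operator norm, and in every injective
norm, each moment of the error is comparable to its value for independent
vectors with the same marginals. In every norm that is invariant under sign
changes of the principal components of $X$, dependence adds one term, the
sampling error of the Jacobian. The constants depend only on the degree, and
grow polynomially with it. The lower bounds rest on a reverse decoupling
inequality that does not require a symmetric kernel. For jointly Gaussian data
with arbitrary correlation, we deduce two-sided expectation bounds in every
unitarily invariant norm, and two-sided bounds on all moments of the injective
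norm error for sample moment tensors of every order.
\end{abstract}

\section{Introduction}

The accuracy of a Gaussian sample covariance in operator norm is described by
two numbers: the norm of the covariance matrix $\Sigma$ and its effective rank
$\tr(\Sigma)/\|\Sigma\|$ \cite{KL}. Chen and Sanz-Alonso \cite{CS} obtained
the analogous description for cross-covariances. If $(X_i,Y_i)_{i=1}^N$ are
independent copies of a centered, jointly Gaussian pair whose marginal
covariances $\Sigma_X,\Sigma_Y$ have effective ranks $r_X,r_Y$, they proved that
\begin{equation}\label{eq:CS}
\E\bigg\|\frac1N\sum_{i=1}^NX_iY_i^\top-\E XY^\top\bigg\|
\asymp(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y}{N}}+\frac{\sqrt{r_Xr_Y}}{N}\bigg).
\end{equation}
As they point out, the correlation between $X$ and $Y$ is absent from the
right-hand side. The error has the same order as it would for independent
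vectors.

In \cite{CS} this fact emerges from computing matching bounds, for one norm
and for linear dependence. In ensemble Kalman methods \cite{AS} and operator
learning, however, $Y$ is typically a nonlinear function of $X$, and many
problems call for norms in which no rate is available to compute. One would
like to know whether the marginals still determine the error and, when they do
not, which feature of the dependence matters.

This paper answers both questions for Gaussian $X$ and polynomial dependence,
in two broad classes of norms. We compare the error directly with
$N^{-1}\sum_i\tX_iY_i^\top$, where the $\tX_i$ are fresh copies of $X$. In
injective norms the two have comparable moments of every order. In norms that
are invariant under sign changes of the principal components of $X$, the only
correction is the sampling error of the Jacobian of $Y$ with respect to $X$.
For jointly Gaussian pairs the Jacobian is constant, which explains the absence
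of the correlation from \eqref{eq:CS}.

\section{Main Result}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and
$a\asymp b$ if also $b\lesssim a$. A subscript lists the parameters on which
$C$ may depend. The operator norm is $\|\cdot\|$ and the Euclidean norm is
$\|\cdot\|_2$. For a bounded set $T$ in a Euclidean space and a standard
Gaussian vector $g$, put
\[
\rad(T):=\sup_{v\in T}\|v\|_2,\qquad
\gamma(T):=\E\sup_{v\in T}|\langle g,v\rangle|,\qquad
d(T):=\gamma(T)^2/\rad(T)^2 .
\]
For a seminorm $\|\cdot\|_\star$ and a random element $A$, let
$\nq{A}:=(\E\|A\|_\star^q)^{1/q}$. We consider two classes of seminorms on
$\R^{d_X\times d_Y}$.
\begin{itemize}
\item A seminorm is \emph{injective} if
$\|A\|_\star=\sup_{v\in T,\,h\in S}|v^\top Ah|$ for some nonempty bounded sets
$T,S$.
\item A seminorm is \emph{row-unconditional} in an orthonormal basis of
$\R^{d_X}$ if $\|DA\|_\star=\|A\|_\star$ whenever $D$ is diagonal in that basis
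with entries $\pm1$.
\end{itemize}
Unitarily invariant norms are row-unconditional in every basis. Entrywise
norms and sparse operator norms are row-unconditional in the coordinate basis.
The second definition places no condition on the side of $Y$.

We say that $Y$ has \emph{degree at most $m$ in $X$} if $Y=F(X)$, where
$F:\R^{d_X}\to\R^{d_Y}$ is a random polynomial map of total degree at most $m$,
independent of $X$. The joint law of the coefficients is arbitrary, and $Y$
need not be centered. This covers polynomial regression with additive or
multiplicative noise. By Gaussian regression, it also covers every polynomial
in variables that are jointly Gaussian with $X$.

Let $(X_i,F_i)_{i=1}^N$ be independent copies of $(X,F)$, set $Y_i=F_i(X_i)$,
and let $\tX_1,\dots,\tX_N$ be further independent copies of $X$. Write
$\nabla F=(\partial_aF_b)_{a,b}\in\R^{d_X\times d_Y}$. The error, its decoupled
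version, and the Jacobian error are
\begin{gather*}
\Delta:=\frac1N\sum_{i=1}^NX_iY_i^\top-\E XY^\top,\qquad
\tD:=\frac1N\sum_{i=1}^N\tX_iY_i^\top,\\
J:=\frac1N\sum_{i=1}^N\Sigma_X\nabla F_i(X_i)-\E\big[\Sigma_X\nabla F(X)\big].
\end{gather*}
The law of $\tD$ depends only on the marginal laws of $X$ and $Y$. If $X$ is
centered Gaussian and $\E\|Y\|_2^q<\infty$, all three matrices have finite
$q$th moments, since all norms on the space of polynomials of degree at most
$m$ on the range of $\Sigma_X$ are equivalent.

\begin{theorem}\label{thm:main}
Let $X$ be a centered Gaussian vector with covariance $\Sigma_X\ne0$, and let
$Y$ have degree at most $m\ge1$ in $X$. Let $N\ge1$ and $q\ge1$, and assume
that $\E\|Y\|_2^q<\infty$.
\begin{enumerate}
\item[(i)] For every injective seminorm,
\begin{equation}\label{eq:main1}
m^{-5}\,\nq{\tD}\lesssim\nq{\Delta}\lesssim m\,\nq{\tD}.
\end{equation}
In particular, with $r_X=\tr(\Sigma_X)/\|\Sigma_X\|$ and
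$\widehat\Sigma_Y=N^{-1}\sum_iY_iY_i^\top$,
\begin{equation}\label{eq:op}
\big(\E\|\Delta\|^q\big)^{1/q}\asymp_m\|\Sigma_X\|^{1/2}\,
\Bigg\|\sqrt{\frac{(r_X+q)\|\widehat\Sigma_Y\|+\tr(\widehat\Sigma_Y)}{N}}\,
\Bigg\|_{L_q}.
\end{equation}
\item[(ii)] For every seminorm that is row-unconditional in some orthonormal
eigenbasis of $\Sigma_X$,
\begin{equation}\label{eq:main2}
m^{-6}\big(\nq{\tD}+\nq{J}\big)\lesssim\nq{\Delta}
\lesssim m\,\nq{\tD}+\nq{J}.
\end{equation}
\item[(iii)] If $(X,Y)$ is centered and jointly Gaussian, then
$\nq{\Delta}\asymp\nq{\tD}$ for every seminorm as in \textup{(i)} or
\textup{(ii)}. Moreover, for a universal constant $C$ and all $t>0$,
\[
C^{-1}\,\P\big(\|\tD\|_\star\ge Ct\big)\le\P\big(\|\Delta\|_\star\ge t\big)
\le C\,\P\big(\|\tD\|_\star\ge t/C\big).
\]
\end{enumerate}
\end{theorem}

We record two explicit consequences, proved in Section~\ref{sec:rates}. The
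first extends \eqref{eq:CS} to all unitarily invariant norms. The quantity
$\theta_j$ below is the right-hand side of \eqref{eq:CS} after the first $j-1$
principal components of both vectors have been removed.

\begin{corollary}\label{cor:ui}
Let $(X,Y)$ be centered and jointly Gaussian. Let $(\lambda_j)$ and $(\mu_j)$
be the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ in nonincreasing order, and set
$\alpha_j=\sum_{l\ge j}\lambda_l$ and $\beta_j=\sum_{l\ge j}\mu_l$. Let
$\Theta\in\R^{d_X\times d_Y}$ have diagonal entries
\[
\theta_j:=\sqrt{\frac{\lambda_j\beta_j+\mu_j\alpha_j}{N}}
+\frac{\sqrt{\alpha_j\beta_j}}{N},\qquad 1\le j\le\min\{N,d_X,d_Y\},
\]
and all other entries zero. Then $\E\|\Delta\|_\star\asymp\|\Theta\|_\star$ for
every unitarily invariant norm.
\end{corollary}

\begin{corollary}\label{cor:tensor}
Let $p\ge2$, and let $Z^{(1)},\dots,Z^{(p)}$ be standard Gaussian vectors that
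are jointly Gaussian with arbitrary correlation. Given $N$ independent copies
of this tuple and bounded sets $T_1,\dots,T_p$ of positive radius, define
\begin{gather*}
\Xi:=\sup_{v_k\in T_k}\bigg|\frac1N\sum_{i=1}^N\prod_{k=1}^p
\langle Z_i^{(k)},v_k\rangle-\E\prod_{k=1}^p\langle Z^{(k)},v_k\rangle\bigg|,\\
\mathcal E(u):=\prod_{k=1}^p\rad(T_k)\,
\Bigg(\sqrt{\frac{u+\sum_kd(T_k)}{N}}
+\frac1N\prod_{k=1}^p\big(d(T_k)+u+\log N\big)^{1/2}\Bigg).
\end{gather*}
Then $\|\Xi\|_{L_q}\asymp_p\mathcal E(q)$ for every $q\ge1$.
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item The lower bound of \cite{CS} concerns the expected operator norm for
jointly Gaussian pairs. Theorem~\ref{thm:main} allows nonlinear dependence,
arbitrary index sets, further norms, and all moments. Its upper bounds do not
require $Y$ to be sub-Gaussian; on the other hand, those of \cite{CS} do not
require $X$ to be Gaussian. For tensors, \cite{CS2} proves the upper bound in
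Corollary~\ref{cor:tensor} with constants depending on $q$, and a matching
lower bound for independent factors and ellipsoidal index sets. The corollary
shows that no Gaussian correlation can improve that rate, including its
logarithmic factors. For symmetric moment tensors in Frobenius norm, see
\cite{CS3}. The upper bounds in both corollaries are derived from
\cite{CS,CS2}; Theorem~\ref{thm:main} is what gives the lower bounds under
correlation.

\item Classical decoupling inequalities \cite{Kw,dlPMS,dlPG} bound a chaos by
its decoupled version, and this direction has been used for sample covariances
\cite{vH}. The reverse inequalities require a symmetric kernel. For a jointly
Gaussian pair and an independent copy $(X',Y')$ they yield only the sum
$\sum_i(X_i'Y_i^\top+X_iY_i'^\top)$, whose two halves may cancel. The main step
in our proof, Theorem~\ref{thm:reverse}, recovers one half alone. It holds
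whenever $X$ has independent symmetric unimodal coordinates, with no moment
assumption.

\item The Jacobian term cannot be omitted from (ii). Take
$X\sim\mathcal N(0,I_d)$ and $Y=zX$, with $z$ an independent standard Gaussian
variable, and use the nuclear norm. Then $\sqrt NJ$ has the law of $zI_d$, so
$\sqrt N\nq{J}\asymp d\sqrt q$. As $N\to\infty$, $\sqrt N\tD$ converges with
all moments to a standard Gaussian matrix, whose nuclear norm is
$\lesssim\sqrt d\,(d+\sqrt q)$ in $L_q$. For $q=d^2$, the Jacobian term is
larger by a factor of order at least $\sqrt d$.

\item Some assumption on the seminorm is needed: if $Y=X$ and
$\|A\|_\star=\|A-A^\top\|$, then $\|\Delta\|_\star=0$. The constants in
\eqref{eq:main1} must also depend on $m$. For scalar $X\sim\mathcal N(0,1)$ and
scalar $Y$, we have $\E\Delta^2/\E\tD^2=\operatorname{Var}(XY)/\E Y^2$. This
equals $2m+1$ for $Y=X^m$ with $m$ even, and it is arbitrarily small for
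polynomial approximations of $\mathbf 1_{\{|X|\le\varepsilon\}}$ with
$\varepsilon$ small. We do not claim that our powers of $m$ are optimal.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both upper bounds follow from Proposition~\ref{prop:upper}. The lower bound in
\eqref{eq:main1} is Proposition~\ref{prop:lower}. Formula \eqref{eq:op} then
follows from \eqref{eq:chevet}, with $T=\Sigma_X^{1/2}\mathbb S^{d_X-1}$ and
$S=\mathbb S^{d_Y-1}$. Indeed, in the notation used there,
\[
\rad(T)^2=\|\Sigma_X\|,\quad \gamma(T)^2\asymp\tr(\Sigma_X),\quad
\Lambda(\bY)^2=N\|\widehat\Sigma_Y\|,\quad
\Gamma(\bY)^2\asymp N\tr(\widehat\Sigma_Y).
\]
For the lower bound in \eqref{eq:main2}, apply Theorem~\ref{thm:reverse} in the
given eigenbasis to get $\nq{\tD}\lesssim m^5\nq{\Delta}$. By \eqref{eq:stein},
$\nq{J}\le\nq{\Delta}+(m+1)\nq{\tD}\lesssim m^6\nq{\Delta}$.

In (iii), we may take $F(x)=Lx+W$, with $L$ deterministic and $W$ independent
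of $X$. Then $m=1$ and $J=0$, which gives the moment comparison. The passage to
tails is standard. Let $\eta_1,\eta_2$ be $\|\Delta\|_\star$ and
$\|\tD\|_\star$, in either order. Unless both vanish, both are unbounded. The
moment comparison and hypercontractivity of vector-valued Gaussian chaos
\cite[Section~3.2]{dlPG} give a universal $K\ge1$ such that
$\|\eta_1\|_{L_q}\le K\|\eta_2\|_{L_q}$ and
$\|\eta_2\|_{L_{2q}}\le K\|\eta_2\|_{L_q}$ for all $q\ge1$. At
$t=\|\eta_2\|_{L_q}/2$, the Markov and Paley--Zygmund inequalities yield
\[
\P(\eta_1\ge8K^3t)\le(2K)^{-2q}\le\P(\eta_2\ge t).
\]
As $q$ varies, this covers all $t\ge\E\eta_2/2$. For smaller $t$, we have
$\P(\eta_2\ge t)\ge(2K)^{-2}$.
\end{proof}

\section{Upper Bound}

The first inequality below separates the Jacobian error from $\Delta$. The
second shows that this error is dominated by $\tD$ in injective seminorms.

\begin{proposition}\label{prop:upper}
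Under the assumptions of Theorem~\ref{thm:main}, every seminorm satisfies
\begin{equation}\label{eq:stein}
\nq{\Delta-J}\le(m+1)\nq{\tD}.
\end{equation}
Every injective seminorm also satisfies $\nq{J}\lesssim m\,\nq{\tD}$.
\end{proposition}

We use a Bernstein inequality along Gaussian rotations. The rotation method is
due to Maurey and Pisier \cite{Pi}; for its use with polynomials, see \cite{EI}
and the related one-block decoupling inequalities of \cite{OZ}.

\begin{lemma}\label{lem:rotation}
Let $Z,Z'$ be independent copies of a centered Gaussian vector. Let $P(z,z')$
be a random polynomial of degree at most $n$, independent of $(Z,Z')$, with
values in a finite-dimensional seminormed space. Set
\[
\dot P:=\frac{d}{dt}\Big|_{t=0}P(Z\cos t+Z'\sin t,\ Z'\cos t-Z\sin t).
\]
Then $\nq{\dot P}\le n\,\nq{P(Z,Z')}$ for every $q\ge1$.
\end{lemma}

\begin{proof}
The function $f(t)$ being differentiated is a trigonometric polynomial of
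degree at most $n$. The interpolation formula of M.~Riesz \cite[Chapter~X]{Zy}
gives $f'(0)=\sum_{j=1}^{2n}c_jf(t_j)$, where the nodes and weights depend only
on $n$ and $\sum_j|c_j|=n$. Each $f(t_j)$ has the law of $P(Z,Z')$, so
Minkowski's inequality applies.
\end{proof}

For injective seminorms we may assume that $\Sigma_X=I$. To see this, write
$X=\Sigma_X^{1/2}Z$ and replace $F$ by $F\circ\Sigma_X^{1/2}$ and $T$ by
$\Sigma_X^{1/2}T$; the seminorms of $\Delta$, $\tD$ and $J$ are unchanged. We
may also take $T$ and $S$ compact and symmetric. For
$\mathbf y=(y_1,\dots,y_N)$, define the seminorms
\[
\Lambda(\mathbf y):=\sup_{h\in S}\Big(\sum_{i=1}^N\langle y_i,h\rangle^2\Big)^{1/2},
\qquad
\Gamma(\mathbf y):=\E_g\sup_{h\in S}\Big|\sum_{i=1}^Ng_i\langle y_i,h\rangle\Big|,
\]
where $g\sim\mathcal N(0,I_N)$. For a standard Gaussian matrix $G$ and bounded
sets $T,S'$,
\[
\Big\|\sup_{v\in T,\,w\in S'}|w^\top Gv|\Big\|_{L_q}
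\asymp\big(\gamma(T)+\sqrt q\,\rad(T)\big)\rad(S')+\rad(T)\gamma(S').
\]
The upper bound is Chevet's inequality \cite[Section~8.7]{Ve} combined with
Gaussian concentration. The lower bound follows by fixing $v$, $w$, or both.
Conditioning on $\bY=(Y_1,\dots,Y_N)$, we obtain
\begin{equation}\label{eq:chevet}
N\nq{\tD}\asymp\big(\gamma(T)+\sqrt q\,\rad(T)\big)\|\Lambda(\bY)\|_{L_q}
+\rad(T)\|\Gamma(\bY)\|_{L_q}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We always apply Lemma~\ref{lem:rotation} with $Z=(X_i)_{i\le N}$ and
$Z'=(\tX_i)_{i\le N}$. We write $\widetilde\E$ for expectation over $Z'$ alone.
The polynomial $\tD$ has degree at most $m+1$, and its derivative along the
rotation is
\[
\frac1N\sum_{i=1}^N\big(\tX_i\tX_i^\top\nabla F_i(X_i)-X_iY_i^\top\big).
\]
Gaussian integration by parts gives $\E XY^\top=\E[\Sigma_X\nabla F(X)]$.
Applying $\widetilde\E$ to the last display therefore produces $J-\Delta$, and
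\eqref{eq:stein} follows from Lemma~\ref{lem:rotation} and Jensen's inequality.

Now let the seminorm be injective, with $\Sigma_X=I$. For $h\in S$, let
$A_h\in\R^{N\times d_X}$ have $i$th row $(\nabla F_i(X_i)h)^\top$. Regard
$\mathcal A=\{A_h:h\in S\}$ as a subset of Euclidean space under the Frobenius
norm. Gaussian symmetrization gives
\[
N\nq{J}\le\sqrt{2\pi}\,
\Big\|\sup_{A\in\mathcal A,\,v\in T}\langle g,Av\rangle\Big\|_{L_q}.
\]
For $A,A'\in\mathcal A$ and $v,v'\in T$,
\[
\|Av-A'v'\|_2^2\le2\rad(T)^2\|A-A'\|_F^2+2\rad(\mathcal A)^2\|v-v'\|_2^2 .
\]
Conditionally on the sample, the Sudakov--Fernique inequality bounds the mean
of the supremum by
$\sqrt2\,(\rad(T)\gamma(\mathcal A)+\gamma(T)\rad(\mathcal A))$. The supremum
is $\rad(T)\rad(\mathcal A)$-Lipschitz in $g$. Hence
\begin{equation}\label{eq:J}
N\nq{J}\lesssim\big(\gamma(T)+\sqrt q\,\rad(T)\big)\|\rad(\mathcal A)\|_{L_q}
+\rad(T)\|\gamma(\mathcal A)\|_{L_q}.
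\end{equation}

It remains to remove the derivatives. The derivative of $\bY$ along the
rotation is $\dot\bY$, with components $\dot Y_i=\nabla F_i(X_i)^\top\tX_i$.
Given the sample, these are independent centered Gaussian vectors. Consequently,
\begin{align*}
\rad(\mathcal A)&=\sup_{h\in S}\Big(\widetilde\E\sum_i\langle\dot Y_i,h\rangle^2\Big)^{1/2}
\le\sqrt{\pi/2}\;\widetilde\E\,\Lambda(\dot\bY),\\
\gamma(\mathcal A)&=\widetilde\E\sup_{h\in S}\Big|\sum_i\langle\dot Y_i,h\rangle\Big|
\le\sqrt{\pi/2}\;\widetilde\E\,\Gamma(\dot\bY).
\end{align*}
The first inequality compares the first two moments of the length of a Gaussian
vector. For the second, symmetry lets us replace $g_i$ by $|g_i|$ in
$\widetilde\E\,\Gamma(\dot\bY)$, and then Jensen's inequality applies. Using
Lemma~\ref{lem:rotation} for $\bY$ and the seminorms $\Lambda$ and $\Gamma$, we get
\[
\|\rad(\mathcal A)\|_{L_q}\lesssim m\|\Lambda(\bY)\|_{L_q},\qquad
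\|\gamma(\mathcal A)\|_{L_q}\lesssim m\|\Gamma(\bY)\|_{L_q}.
\]
Insert these bounds into \eqref{eq:J} and compare with \eqref{eq:chevet}.
\end{proof}

\section{Lower Bound}

A real random variable is \emph{symmetric unimodal} if it has the law of $UR$,
where $U$ is uniform on $[-1,1]$ and $R\ge0$ is independent of $U$. By
Khintchine's representation \cite[Section~V.9]{Fe}, this includes every law
with an even density that is nonincreasing on $(0,\infty)$, as well as the
point mass at zero. Centered Gaussian variables are thus symmetric unimodal.

\begin{theorem}\label{thm:reverse}
Suppose that the coordinates of $X$ in some orthonormal basis are independent
and symmetric unimodal, and that $\|\cdot\|_\star$ is row-unconditional in that
basis. Let $Y$ have degree at most $m$ in $X$. For a deterministic matrix $B$,
set $\Delta_B=N^{-1}\sum_iX_iY_i^\top-B$. Then, for all $q\ge1$ and $t>0$,
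\begin{align}
\nq{\tD}&\le40(m+1)^5\,\nq{\Delta_B},\label{eq:revmom}\\
\P\big(\|\tD\|_\star>80(m+1)^5t\big)&\le C_m\,\P\big(\|\Delta_B\|_\star>t\big),
\label{eq:revtail}
\end{align}
where $C_m$ depends only on $m$.
\end{theorem}

The proof writes $\tD$ as a signed combination of conditional expectations of
copies of $\Delta_B$ with some rows deleted. We first solve the problem for one
coordinate, where the task is to pass from $\xi f(\xi)$ to
$\widetilde\xi f(\xi)$ by resampling $\xi$ without changing its law.

\begin{lemma}\label{lem:one}
Let $\xi=UR$ and $\widetilde\xi=\widetilde U\widetilde R$, where
$(\widetilde U,\widetilde R)$ is an independent copy of the pair $(U,R)$ above.
Write $\omega=(U,R,\widetilde U,\widetilde R)$, let $n\ge1$, and put
$\kappa=5n^3$. There are random variables $\zeta^{l,\sigma}$, for $l\in\{1,2\}$
and $\sigma\in\{\pm1\}$, each with the law of $\xi$, such that every polynomial
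$f$ of degree at most $n-1$ satisfies
\begin{equation}\label{eq:one}
\widetilde\xi f(\xi)=\kappa\sum_{l,\sigma}\sigma\,
\E\big[\zeta^{l,\sigma}f(\zeta^{l,\sigma})\mid\omega\big].
\end{equation}
Given $\omega$, each $\zeta^{l,\sigma}$ is a fixed multiple of a variable
$V\in[-1,1]$ whose density lies between $1/4$ and $3/4$.
\end{lemma}

\begin{proof}
Let $P_j$ be the Legendre polynomials, so that $|P_j|\le1$ on $[-1,1]$ and
$\frac12\int_{-1}^1P_j^2=(2j+1)^{-1}$. Define the polynomial kernel
\[
k(t,s):=\sum_{j=1}^n(2j+1)\,\frac{P_j(t)-P_j(0)}{t}\,P_j(s).
\]
By orthogonality, every polynomial $\psi$ of degree at most $n$ satisfies
\begin{equation}\label{eq:kernel}
\frac12\int_{-1}^1k(t,s)\psi(s)\,ds=\frac{\psi(t)-\psi(0)}{t}.
\end{equation}
Bernstein's inequality for the trigonometric polynomial $P_j\circ\sin$ gives
$|P_j(t)-P_j(0)|\le j|\arcsin t|\le\pi j|t|/2$. Thus
$|k|\le\frac\pi2\sum_{j\le n}j(2j+1)\le\kappa$ on $[-1,1]^2$.

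Let $\rho_1=R$ and $\rho_2=\widetilde R$, and consider the disjoint events
$E_1=\{R\ge\widetilde R,\ R>0\}$ and $E_2=\{\widetilde R>R\}$. Set
\[
w_l(s):=\frac{\widetilde\xi}{\rho_l}\,k\Big(\frac{\xi}{\rho_l},s\Big)
\ \text{ on }E_l,\qquad w_l(s):=0\ \text{ off }E_l .
\]
On $E_l$ both $|\xi|$ and $|\widetilde\xi|$ are at most $\rho_l$, so
$|w_l|\le\kappa$. Also $\int_{-1}^1w_l=0$, by \eqref{eq:kernel}. Given $\omega$,
draw $V$ with density
\[
\frac12\Big(1+\frac{\sigma\,w_l(s)}{2\kappa}\Big),\qquad s\in[-1,1],
\]
and put $\zeta^{l,\sigma}=\rho_lV$. Since $w_l(s)$ is odd in $\widetilde U$, its
conditional mean given $(R,\widetilde R)$ is zero. Hence $V$ is uniform and
independent of $(R,\widetilde R)$, and $\zeta^{l,\sigma}$ has the law of $\xi$.
Finally, \eqref{eq:kernel} with $\psi(s)=\rho_lsf(\rho_ls)$ yields
\[
\kappa\sum_\sigma\sigma\,\E\big[\zeta^{l,\sigma}f(\zeta^{l,\sigma})\mid\omega\big]
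=\frac12\int_{-1}^1w_l(s)\psi(s)\,ds=\mathbf 1_{E_l}\,\widetilde\xi f(\xi).
\]
Sum over $l$, noting that $\widetilde\xi=0$ outside $E_1\cup E_2$.
\end{proof}

We would like to resample coordinate $a$ in row $a$ only, for all $a$ at once.
The difficulty is that coordinate $a$ also enters every other row, through $Y$.
We therefore resample a random set of coordinates of density $\tau$, keep the
corresponding rows, and differentiate at $\tau=0$. Bounding such a derivative
by the degree, through Markov's polynomial inequality, is an idea familiar from
Boolean complexity \cite{NS}. The conditional Paley--Zygmund argument in the
last step follows \cite{dlPMS}.

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Put $n=m+1$ and work in the given basis. Represent the coordinates as
$X_{ia}=U_{ia}R_{ia}$ and $\tX_{ia}=\widetilde U_{ia}\widetilde R_{ia}$, with
all factors independent of each other and of $(F_i)$. Let $\G$ be the
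$\sigma$-field generated by these factors and $(F_i)$.

\smallskip\noindent\emph{Step 1: copies of $\Delta_B$.}
Fix $l$, $\sigma$ and $\tau\in[0,1]$. For each $(i,a)$, construct
$\zeta_{ia}=\zeta_{ia}^{l,\sigma}$ from
$(U_{ia},R_{ia},\widetilde U_{ia},\widetilde R_{ia})$ as in
Lemma~\ref{lem:one}, conditionally independently given $\G$. Let $\delta_a$ be
Bernoulli variables with mean $\tau$, independent of each other and of
everything else. Define
\[
X^*_{ia}:=(1-\delta_a)X_{ia}+\delta_a\zeta_{ia},\qquad
\Delta^*:=\frac1N\sum_{i=1}^NX_i^*F_i(X_i^*)^\top-B .
\]
Given $\delta$ and $(F_i)$, the variables $X^*_{ia}$ are independent and have
the laws of the $X_{ia}$. So $\Delta^*$ has the law of $\Delta_B$. Set
\[
M_{l,\sigma}(\tau):=\E\big[\diag(\delta)\Delta^*\mid\G\big].
\]
This is well defined without moment assumptions, because $\Delta^*$ is bounded
given $\G$. The matrix $\diag(\delta)$ is the average of the identity and a
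diagonal sign matrix. Row-unconditionality and Jensen's inequality therefore give
\begin{equation}\label{eq:M}
\|\diag(\delta)\Delta^*\|_\star\le\|\Delta^*\|_\star,\qquad
\nq{M_{l,\sigma}(\tau)}\le\nq{\Delta_B}.
\end{equation}

\noindent\emph{Step 2: the derivative at zero.}
A monomial $c\prod_bx_b^{\nu_b}$ of $F_i$, with $c\in\R^{d_Y}$, contributes to
row $a$ of $M_{l,\sigma}(\tau)$ the term
\[
\frac{\tau}{N}\,\E\big[\zeta_{ia}^{1+\nu_a}\mid\G\big]
\prod_{b\ne a:\ \nu_b>0}
\Big((1-\tau)X_{ib}^{\nu_b}+\tau\,\E\big[\zeta_{ib}^{\nu_b}\mid\G\big]\Big)\,c^\top .
\]
The product has at most $m$ factors, and $B$ contributes $-\tau B$. Hence
$M_{l,\sigma}$ is a polynomial in $\tau$ of degree at most $n$ that vanishes at
zero. Let $f_{ia}(x)$ be the value of $F_i$ at $X_i$ with its $a$th coordinate
replaced by $x$. Then row $a$ of $M_{l,\sigma}'(0)+B$ equals
\[
\frac1N\sum_{i=1}^N\E\big[\zeta_{ia}f_{ia}(\zeta_{ia})\mid\G\big]^\top .
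\]
The polynomial $f_{ia}$ has degree at most $n-1$ and $\G$-measurable
coefficients, and $f_{ia}(X_{ia})=Y_i$. Apply \eqref{eq:one}. The matrix $B$
cancels in the sum over $\sigma$, leaving
\begin{equation}\label{eq:derivative}
\tD=\kappa\sum_{l,\sigma}\sigma\,M_{l,\sigma}'(0).
\end{equation}

\noindent\emph{Step 3: interpolation.}
Let $\tau_j=\sin^2(j\pi/(2n))$ for $0\le j\le n$. Differentiating the Lagrange
interpolation formula gives $M'(0)=\sum_{j=0}^nc_jM(\tau_j)$ for every
polynomial $M$ of degree at most $n$, where $c_j$ has sign $(-1)^{j+1}$. Test
this on the Chebyshev polynomial $\cos(n\arccos(1-2\tau))$, which equals
$(-1)^j$ at $\tau_j$ and has derivative $-2n^2$ at zero. We find
$\sum_j|c_j|=2n^2$. Thus \eqref{eq:derivative} becomes
\begin{equation}\label{eq:representation}
\tD=\sum_{l,\sigma}\sum_{j=1}^n\kappa\sigma c_j\,M_{l,\sigma}(\tau_j),
\qquad\sum_{l,\sigma}\sum_{j=1}^n|\kappa\sigma c_j|\le40n^5 .
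\end{equation}
Together with \eqref{eq:M}, this proves \eqref{eq:revmom}.

\smallskip\noindent\emph{Step 4: tails.}
Condition on $\G$ and suppose that $\|\tD\|_\star>80n^5t$. By
\eqref{eq:representation}, there are $(l,\sigma,j)$ and a linear functional
$\ell$ with $|\ell|\le\|\cdot\|_\star$ such that
$\ell(M_{l,\sigma}(\tau_j))>2t$. For this choice,
$Q=\ell(\diag(\delta)\Delta^*)$ has conditional mean greater than $2t$. It is a
polynomial of degree at most $2n+1$ in the independent variables $\delta_a$ and
$V_{ia}$, where $V_{ia}$ is the variable $V$ of Lemma~\ref{lem:one}.

The densities of the $V_{ia}$ lie in $[1/4,3/4]$, and $\tau_j$ belongs to a
finite set determined by $n$. So Lemma~\ref{lem:bonami} below applies with a
constant depending only on $n$. The Paley--Zygmund inequality for $Q^2$ gives
$\P(|Q|>t\mid\G)\ge b_n$, for some $b_n>0$ depending only on $n$. Since
$|Q|\le\|\Delta^*\|_\star$,
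\[
b_n\,\mathbf 1_{\{\|\tD\|_\star>80n^5t\}}
\le\sum_{l,\sigma,j}\P\big(\|\Delta^*_{l,\sigma,j}\|_\star>t\mid\G\big),
\]
where $\Delta^*_{l,\sigma,j}$ is the copy of $\Delta_B$ constructed with
parameters $(l,\sigma,\tau_j)$. Taking expectations proves \eqref{eq:revtail}
with $C_m=4n/b_n$.
\end{proof}

The last step used the following version of Bonami's lemma. Its proof is the
usual induction \cite[Section~9.1]{OD}.

\begin{lemma}\label{lem:bonami}
Let $z_1,\dots,z_L$ be independent bounded random variables. Suppose that
$\|f(z_j)\|_{L_4}\le K\|f(z_j)\|_{L_2}$ for every $j$ and every polynomial $f$
of degree at most $D$. Then every polynomial $Q$ in $z_1,\dots,z_L$ of degree at
most $D$ satisfies $\|Q\|_{L_4}\le(2K)^D\|Q\|_{L_2}$.
\end{lemma}

\begin{proof}
We induct on $L$, for all $D$ at once; the cases $L=0$ and $D=0$ are trivial.
Expand $Q=Q_0+H$, where $H=\sum_{r\ge1}\pi_r(z_L)Q_r$, the $\pi_r$ are the
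orthonormal polynomials of $z_L$, and the $Q_r$ involve only the other
variables. For $r\ge1$, $Q_r$ has degree at most $D-1$. Since $\E Q_0^3H=0$ and
$4Q_0H^3\le2Q_0^2H^2+2H^4$,
\[
\E Q^4\le\E Q_0^4+8\E Q_0^2H^2+3\E H^4
\le\big(\|Q_0\|_{L_4}^2+4\|H\|_{L_4}^2\big)^2 .
\]
The hypothesis on $z_L$ and Minkowski's inequality give
$\|H\|_{L_4}^2\le K^2\sum_{r\ge1}\|Q_r\|_{L_4}^2$. By induction,
$\|Q\|_{L_4}^2\le(2K)^{2D}\sum_{r\ge0}\|Q_r\|_{L_2}^2=(2K)^{2D}\|Q\|_{L_2}^2$.
\end{proof}

An injective seminorm need not be row-unconditional in any basis. For these
seminorms we use Theorem~\ref{thm:reverse} in a single direction, and obtain
the remaining term of \eqref{eq:chevet} by differentiation.

\begin{proposition}\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:main}, every injective seminorm
satisfies $\nq{\tD}\lesssim m^5\nq{\Delta}$.
\end{proposition}

\begin{proof}
Assume as before that $\Sigma_X=I$ and that $T$ is compact, and discard the
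trivial case $\rad(T)=0$. Choose $v_0\in T$ with $\|v_0\|_2=\rad(T)$. The
seminorm $A\mapsto\sup_{h\in S}|v_0^\top Ah|$ is at most $\|\cdot\|_\star$, and
it is row-unconditional in any orthonormal basis containing $v_0/\|v_0\|_2$. By
\eqref{eq:revmom},
\begin{equation}\label{eq:low1}
\begin{split}
m^5N\nq{\Delta}
&\gtrsim\Big\|\sup_{h\in S}\Big|\sum_i\langle\tX_i,v_0\rangle\langle Y_i,h\rangle\Big|\Big\|_{L_q}\\
&\gtrsim\rad(T)\big(\|\Gamma(\bY)\|_{L_q}+\sqrt q\,\|\Lambda(\bY)\|_{L_q}\big).
\end{split}
\end{equation}

Next, Lemma~\ref{lem:rotation} gives $\nq{\dot\Delta}\le(m+1)\nq{\Delta}$, where
$\dot\Delta$ is the derivative of $\Delta$ along the rotation. Fix the sample
and $h\in S$. With $y_i=\langle Y_i,h\rangle$ and $w_i=\nabla F_i(X_i)h$,
\[
N\dot\Delta h=\sum_{i=1}^N\big(y_i\tX_i+\langle w_i,\tX_i\rangle X_i\big).
\]
Let $\Pi_i$ be the orthogonal projection onto the span of $w_i$. The Gaussian
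vectors $\Pi_i\tX_i$ and $(I-\Pi_i)\tX_i$ are independent. Averaging over the
former turns the last display into $\sum_iy_i(I-\Pi_i)\tX_i$. Hence
\begin{align*}
N\,\widetilde\E\|\dot\Delta\|_\star
&\ge\widetilde\E\sup_{v\in T}\Big|\Big\langle\sum_iy_i(I-\Pi_i)\tX_i,v\Big\rangle\Big|\\
&\ge\gamma(T)\|y\|_2-\rad(T)\,\widetilde\E\Big\|\sum_iy_i\Pi_i\tX_i\Big\|_2
\ge\big(\gamma(T)-\rad(T)\big)\|y\|_2,
\end{align*}
because each $\Pi_i$ has rank at most one. Rearrange, take the supremum over
$h$, and then take $L_q$ norms:
\begin{equation}\label{eq:low2}
\gamma(T)\|\Lambda(\bY)\|_{L_q}\le(m+1)N\nq{\Delta}+\rad(T)\|\Lambda(\bY)\|_{L_q}.
\end{equation}
Inequalities \eqref{eq:low1} and \eqref{eq:low2} bound every term in
\eqref{eq:chevet}.
\end{proof}

\section{Explicit Rates}\label{sec:rates}

\begin{proof}[Proof of Corollary~\ref{cor:ui}]
The case $\Sigma_X=0$ is trivial. Otherwise, by Theorem~\ref{thm:main}(iii), it
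suffices to treat $\tD$. We work in eigenbases of $\Sigma_X$ and $\Sigma_Y$. Let
$s_1\ge s_2\ge\cdots$ be the singular values of $\tD$; they vanish beyond
$n_0=\min\{N,d_X,d_Y\}$.

For the upper bound, we use \cite[Theorem~2.1]{CS}. For Gaussian data and
$u\ge1$, it bounds the operator-norm error, with probability at least
$1-e^{-u}$, by a constant times the right-hand side of \eqref{eq:CS} with
$r_X,r_Y$ replaced by $r_X+u,r_Y+u$. Deleting the first $2j-2$ rows and columns
of $\tD$ is a perturbation of rank at most $4j-4$, so the norm of what remains
is at least $s_{4j-3}$. The remaining part of $X$ has trace at most $\alpha_j$
and top eigenvalue at most $\min\{\lambda_j,\alpha_j/j\}$, and likewise for
$Y$. The cited bound, with $uj$ in place of $u$, gives
$s_{4j-3}\lesssim u\theta_j$ with probability at least $1-e^{-uj}$. By a union
bound, $\|\tD\|_\star\lesssim u\|\Theta\|_\star$ with probability at least
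$1-2e^{-u}$. Now integrate over $u$.

For the lower bound, let $\|\cdot\|_{(k)}$ denote the sum of the $k$ largest
singular values, and put $W=N\tD$. By Jensen's inequality and Ky Fan's dominance
theorem \cite[Chapter~IV]{Bh}, it is enough to show that
\begin{equation}\label{eq:fan}
\E\|W\|_{(k)}\gtrsim N\sum_{j\le k}\theta_j,\qquad k\le n_0 .
\end{equation}
The rows of $W$ are the vectors $\sqrt{\lambda_j}\,\Sigma_Y^{1/2}G^\top g_j$,
where $G\in\R^{N\times d_Y}$ and $g_j\in\R^N$ are independent and standard
Gaussian. Let $D_j$ be the distance from row $j$ to the span of the earlier
rows. Pairing the rows with their Gram--Schmidt vectors gives
$\|W\|_{(k)}\ge\sum_{j\le k}D_j$.

Condition on all the $g_l$ and on $G^\top g_l$ for $l<j$. Row $j$ is then
Gaussian with covariance $\lambda_j\|g_j^\perp\|_2^2\Sigma_Y$, where $g_j^\perp$
is the part of $g_j$ orthogonal to $g_1,\dots,g_{j-1}$. An orthogonal projection
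$\Pi$ of corank at most $j-1$ satisfies $\tr(\Pi\Sigma_Y)\ge\beta_j$, and a
nonzero mean cannot decrease the expected length of a Gaussian vector. So
$\E D_j\gtrsim\sqrt{(N-j+1)\lambda_j\beta_j}$. Sum over $j\le\lceil k/2\rceil$,
use that $\lambda_j\beta_j$ is nonincreasing, and repeat the argument for
$W^\top$. This gives
\begin{equation}\label{eq:fan1}
\E\|W\|_{(k)}\gtrsim\sqrt N\sum_{j\le k}
\Big(\sqrt{\lambda_j\beta_j}+\sqrt{\mu_j\alpha_j}\Big).
\end{equation}

Next, Jensen's inequality gives $\E\|W\|_{(k)}\ge\E\|W_k\|_{(k)}$ for
$W_k=\sum_{i\le k}\tX_iY_i^\top$. The product of the $k$ largest singular values
of $W_k$ is $\prod_{i\le k}a_ib_i$, where $a_i$ is the distance from $\tX_i$ to
the span of its predecessors, and $b_i$ is the same distance for $Y_i$. By
concavity of the logarithm, a nonzero centered Gaussian vector $Z$ satisfies
$\E\log\|Z\|_2\ge\frac12\log\E\|Z\|_2^2-C$. If $\alpha_k\beta_k>0$, it follows
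that $\E\log(a_ib_i)\ge\frac12\log(\alpha_k\beta_k)-2C$. The
arithmetic--geometric mean inequality and Jensen's inequality yield
\begin{equation}\label{eq:fan2}
\E\|W\|_{(k)}\gtrsim k\sqrt{\alpha_k\beta_k}.
\end{equation}
For $j\le k\le N$ we have $\alpha_j\le N\lambda_j+\alpha_k$ and
$\beta_j\le N\mu_j+\beta_k$, so
$\alpha_j\beta_j\le N\lambda_j\beta_j+N\mu_j\alpha_j+\alpha_k\beta_k$. Thus
\eqref{eq:fan1} and \eqref{eq:fan2} imply \eqref{eq:fan}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
Normalize so that $\rad(T_k)=1$ for every $k$. By Gaussian regression, the
tensor product $Y$ of the factors other than $X=Z^{(k)}$ has degree at most
$p-1$ in $X$, and $\Xi$ is an injective seminorm of the corresponding $\Delta$.
Theorem~\ref{thm:main}(i) lets us replace $Z^{(k)}$ by an independent copy.
Doing so for each $k$ in turn, we may assume that the factors are independent.

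For the lower bound, write $|z|_k=\sup_{v\in T_k}|\langle z,v\rangle|$. Fix unit
vectors in the closures of all the sets except $T_k$. This bounds $\Xi$ from
below by a variable with the law of $N^{-1}\|\eta\|_2\,|Z^{(k)}|_k$, where
$\eta\in\R^N$ is independent of $Z^{(k)}$ and each $\eta_i$ is a product of
$p-1$ independent standard Gaussians. Since
$\E\|\eta\|_2\ge\sqrt N\,\E|\eta_1|$, we get
$\|\Xi\|_{L_q}\gtrsim_p\sqrt{(d(T_k)+q)/N}$.

For $s\ge0$ and a universal $c\in(0,1)$,
\[
\P\Big(|Z^{(k)}|_k\ge c\sqrt{d(T_k)+s}\Big)\ge ce^{-s}.
\]
This follows from the Paley--Zygmund inequality if $s\le d(T_k)$, and from a
one-dimensional Gaussian tail otherwise. Take $s=(q+\log N)/p$. With probability
at least $c^pe^{-q}/2$, some sample satisfies all $p$ of these inequalities. The
summands are independent and symmetric, so L\'evy's inequality gives
\[
\P\bigg(\Xi\ge\frac{c^p}{N}\prod_{k=1}^p\sqrt{d(T_k)+s}\bigg)\ge\frac{c^pe^{-q}}4 .
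\]
Hence $\|\Xi\|_{L_q}\gtrsim_p\mathcal E(q)$.

For the upper bound, \cite[Theorem~2.2]{CS2} and the majorizing measure theorem
give $\E\Xi\lesssim_p\mathcal E(0)$ for all index sets. Let $u\ge1$, and
concatenate $n=\lceil e^u\rceil$ independent copies of each $Z^{(k)}$. Replace
$T_k$ by the union of its $n$ copies in the orthogonal blocks. The new set
$T_k'$ has radius one, and $d(T_k')\lesssim d(T_k)+u$ by Gaussian concentration.
The new supremum dominates the maximum of $n$ independent copies of $\Xi$, so
that maximum has mean $\lesssim_p\mathcal E(u)$. By Markov's inequality,
$\P(\Xi\le C_p\mathcal E(u))^n\ge1/2$, and therefore
$\P(\Xi>C_p\mathcal E(u))\le e^{-u}$. Since
$\mathcal E(tq)\le t^{p/2}\mathcal E(q)$ for $t\ge1$, integration gives
$\|\Xi\|_{L_q}\lesssim_p\mathcal E(q)$.
\end{proof}

\end{document}
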